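# The Resolution Limit of Sparse Recovery with Blind Demodulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform array with direction-dependent gains observes a sum of sinusoids, each multiplied by its own unknown waveform. When the waveforms lie in a known subspace, lifting leads to an $\ell_{2,1}$ norm minimization problem. Existing guarantees for this problem use a random dictionary or a random subspace. In this paper, both are deterministic: the samples are consecutive, and the subspace is spanned by the first $K$ columns of the DFT matrix. We show that a source separation of order $K^{3/2}$ DFT bins is necessary and sufficient for the program to recover arbitrary modulations, although $2K$ bins suffice for identifiability. More precisely, the sharp order is $K\sqrt r$ for waveforms whose spectral leakage is at least $e^{-r}$, for $r$ between an absolute constant and $K$. Random waveforms therefore need only a nearly linear separation, whereas one strongly tapered waveform can defeat the program. We also bound the error under noise, with constants that do not depend on the waveforms or the grid.

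## I. Introduction

### A. Overview

Xie, Wakin and Tang [1] studied observations $y=\sum_jc_j\,\mathrm{diag}(Bh_j)\,a_j$, in which each active atom $a_j$ carries a different modulation $Bh_j$. They proved that $\ell_{2,1}$ norm minimization succeeds when the dictionary is Gaussian or has independently drawn Fourier rows.

Their direction of arrival experiment uses a different model. The atoms are steering vectors of a uniform linear array, and $B$ consists of the first $K$ DFT columns. This pairing is unusual, because multiplying an atom by a column of $B$ gives another steering vector. A change of modulation can thus imitate a change of direction, and no incoherence is available.

We ask how far apart the sources must be for the program to succeed in this model. Each source occupies $K$ DFT bins, so one would expect the answer to be a multiple of $K$. It is in fact of order $K^{3/2}$.

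### B. Setup and Notation

Vectors in $\mathbb C^K$ are indexed by $0,\dots,K-1$, and $\langle x,y\rangle=y^Hx$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

The aperture $I=[-\pi,\pi]$ carries the measure $dt/2\pi$. Its $L^2$ norm is $\|\cdot\|$, and $\|\cdot\|_S$ is the $L^2$ norm over $S\subset I$. We put $\hat\varphi(x)=\int_I\varphi(t)e^{-ixt}\,dt/2\pi$. For a function $F$ on $\mathbb R$, define

$$F[f]=\big(F(f+k)\big)_{k=0}^{K-1},\qquad \|F\|_*=\sup_{f\in\mathbb R}\|F[f]\|_2,\qquad |F|_{\rm loc}=\max_{\nu=0,1,2}\ \sup_{|f|\le10K}\|F^{(\nu)}[f]\|_2 .$$

For each $f$, the functions $e^{i(f+k)t}$, $k\in\mathbb Z$, form an orthonormal basis of $L^2(I)$. Hence $\|\hat\varphi\|_*\le\|\varphi\|$.

Let $\mathcal B_a$ be the space of bounded functions with spectrum in $[-a,a]$, where $e^{i\xi x}$ has spectrum $\{\xi\}$. We use three classical facts.

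- **Bernstein's inequalities** [13]. Each $F\in\mathcal B_a$ is entire, with $|F(z)|\le\|F\|_\infty e^{a|\operatorname{Im}z|}$ and $\|F'\|_\infty\le a\|F\|_\infty$. Applying the latter to $f\mapsto\langle F[f],g\rangle$ gives $\|F'\|_*\le a\|F\|_*$.
- **The two-constants theorem** [14]. Suppose that $\log V$ is subharmonic and $V\le H$ in a domain. If $V$ has boundary values at most $a$ on a set of harmonic measure $\omega$ at $z$, then $V(z)\le a^\omega H^{1-\omega}$.
- **Landau's inequality.** On an interval of length at least one, $\|G^{(\nu)}\|_\infty\le C(a^{-\nu}\|G\|_\infty+a^{3-\nu}\|G'''\|_\infty)$ for $\nu\le2$ and $0<a\le1$.

### C. Problem Formulation

For $0\le n<N$ and $0\le k<K$, let

$$t_n=\frac{2\pi}{N}\Big(n-\frac{N-1}2\Big),\qquad a(f)=(e^{ift_n})_n,\qquad B_{nk}=N^{-1/2}e^{ikt_n}.$$

Frequencies are measured in DFT bins. Centering the samples changes the atoms and the columns of $B$ only by unimodular factors. We observe

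$$y=\sum_{j=1}^Jc_j\,\mathrm{diag}(Bh_j)\,a(f_j)+\mathbf n,\qquad c_j>0,\quad\|h_j\|_2=1,\quad\|\mathbf n\|_2\le\eta .$$

The *separation* $\Delta$ is the smallest gap in the periodic set $\{f_1,\dots,f_J\}+N\mathbb Z$.

Let $\Omega\subset[0,N)$ be any finite grid that contains the $f_j$. For $X=(x_f)_{f\in\Omega}$, set $\mathcal L(X)=\sum_f\mathrm{diag}(Bx_f)a(f)$ and $\|X\|_{2,1}=\sum_f\|x_f\|_2$. The ground truth $X_0$ has column $c_jh_j$ at $f_j$ and is zero elsewhere. The program of [1] is

$$\operatorname*{minimize}_X\ \|X\|_{2,1}\quad\text{subject to}\quad\|y-\mathcal L(X)\|_2\le\eta .\tag{I.1}$$

The waveform with coefficient vector $h$ is $u_h(t)=\sum_kh(k)e^{ikt}$. Its spectrum, as seen through the aperture, is

$$q_h(x)=\hat u_h(x)=\frac{\sin\pi x}{\pi}R_h(x),\qquad R_h(x)=\sum_{k=0}^{K-1}\frac{(-1)^kh(k)}{x-k}.$$

We define its *leakage* by

$$\lambda(h)^2=\int_{|x|\ge10K}|q_h(x)|^2\,dx .$$

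Waveforms that taper smoothly toward the ends of the aperture have small leakage. For an example with large leakage, let $h^{\rm alt}_L(k)=(-1)^k/\sqrt L$ for $k<L$, and zero otherwise. Then $R(x)\ge\sqrt L/x$ for $x\ge10K$, so

$$\lambda(h^{\rm alt}_L)\ge c\sqrt{L/K}.\tag{I.2}$$

If the first or last entry of $h_j$ vanishes, then $f_j$ can be shifted by one bin without changing the signal. We therefore state recovery in terms of the components $w_j(t)=c_je^{if_jt}u_{h_j}(t)$. Let $\Omega_j$ be the set of grid points within wrap-around distance $4K$ of $f_j$, and let $\Omega_0$ be the rest of the grid. We represent each point of $\Omega_j$ by its translate modulo $N$ nearest to $f_j$, which at most changes the signs of an atom and its coefficient. A solution $\hat X$ of (I.1) then gives the components

$$\tilde w_j(t)=\sum_{f\in\Omega_j}e^{ift}u_{\hat x_f}(t).$$

### D. Applications of the Signal Model

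*1) Direction finding.* For a half-wavelength array, a source at angle $\theta_j$ has $f_j=(N/2)\cos\theta_j$ modulo $N$. The vector $Bh_j$ is a gain that varies slowly along the array.

*2) Multiband signals.* If $t_n$ is time, then $w_j$ is an unknown carrier with an unknown envelope that is $K$ bins wide.

### E. Main Contributions

First, we prove deterministic recovery guarantees for (I.1), with and without noise. They hold for any number of sources, any amplitudes and arbitrarily fine grids. Second, we prove a matching converse, which uses only two sources and a twice oversampled grid. The constants are absolute but large, so the results concern scaling and do not cover the particular experiment in [1], where $N=50$.

### F. Related Work

The guarantees in [1], [2] and in the self-calibration work of Ling and Strohmer [3] assume random dictionaries. Chi [4] and Yang, Tang and Wakin [5] allow consecutive Fourier samples but draw the rows of $B$ independently. In that model a constant separation suffices when $N$ is large enough. The authors of [5] point out that a deterministic condition would be valuable. Our converse shows that the separation law itself changes for the low-pass subspace, although its coherence $\sqrt N\max|B_{nk}|=1$ is the best possible. Zhu, Yang, Wakin and Tang [6] proposed the analogous program with a prolate subspace. We know of no sharp separation result for it.

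For $K=1$, our model is that of Candès and Fernandez-Granda [7]. We borrow their use of interpolating certificates and, for noise, the division into near and far regions [8]. General versions of their construction [9] rely on quantitative curvature of the kernel at its peak. In our model this curvature can be exponentially small in $K$. Near-orthogonality of clusters of exponentials is proved in [10] for narrow clusters, with constants that depend on the cluster sizes.

Two devices in our proof are adapted from analysis. Lemma III.3 uses the duality between propagation of smallness and the cost of approximation, familiar from control theory [11]. Lemma III.4 uses a Cauchy integral with a holomorphic weight, as in constructive solutions of $\bar\partial$-problems [12].

Section II states the three theorems, and Sections III, IV and V prove them in turn. Section VI concludes.

## II. Main Results

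We begin with exact recovery.

**Theorem II.1 (Noiseless case).** *There is an absolute constant $C_0$ with the following property. Let $r\ge1$, and suppose that $\lambda(h_j)\ge e^{-r}$ for all $j$ and*

$$\Delta\ge C_0K\sqrt{\min\{r,K\}}.\tag{II.1}$$

*If $\eta=0$, every solution of (I.1) vanishes on $\Omega_0$ and satisfies $\tilde w_j=w_j$ for all $j$. If in addition $h_j(0)h_j(K-1)\ne0$ for all $j$, then $X_0$ is the unique solution. The hypotheses hold for a suitable $r$*

- *for arbitrary $h_j$, if $\Delta\ge C_0K^{3/2}$;*
- *with probability at least $1-\delta$, if each $h_j$ is uniform on the real or complex unit sphere and $\Delta\ge CK\sqrt{\log(2KJ/\delta)}$.*

The leakage may be exponentially small in $K$, but it does not enter the error bound.

**Theorem II.2 (Noisy case).** *Assume the leakage bound and the separation (II.1) of Theorem II.1, and put $\tilde\eta=\eta\sqrt{N/K}$. Every solution of (I.1) satisfies*

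$$\sum_{j=1}^J\|\tilde w_j-w_j\|+\sum_{f\in\Omega_0}\|\hat x_f\|_2\le4\sqrt{\tilde\eta\,\|X_0\|_{2,1}}+24\tilde\eta .$$

Condition (II.1) is sharp up to its constant.

**Theorem II.3 (Converse).** *There are absolute constants $c_0,r_0>0$ such that, whenever $r_0\le r\le K$, there exist unit vectors $h_1,h_2$ of leakage greater than $e^{-r}$ with the following property. Let $f_1=0$ and $f_2=D$, where $D$ is an integer and*

$$K\le D\le c_0K\sqrt r .$$

*Let $N\ge2D$ and $\eta=0$, and let $\Omega$ contain $\frac12\mathbb Z\cap[0,N)$. Then $X_0$ is not a solution of (I.1), for any $c_1,c_2>0$. The failure persists under sufficiently small perturbations of $h_1,h_2$.*

Taking $r=K$ shows that the resolution limit for arbitrary modulations has order $K^{3/2}$. The loss is caused by the relaxation. Indeed, $\Delta\ge2K$ implies $N\ge2KJ$, so Prony's method finds the at most $KJ$ exponentials in a noiseless $y$. Their clusters are narrower than the gaps between them, so they determine the components.

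The exponent can be understood as follows. A tapered source forces the dual certificate to be of size $e^{-cr}$ on an interval of length $cK$. At distance $D$, this dip lowers the effective bandwidth of the certificate by about $rK/D^2$. An untapered source tolerates a loss of only about $1/K$. The two quantities balance at $D\asymp K\sqrt r$.

## III. Proof of Theorem II.1

We first identify the perturbations of $q_h$ that preserve its role as a certificate. We then find such a perturbation with slightly smaller bandwidth, and use the spare bandwidth to join the sources together.

### A. Sufficient Conditions for Exact Recovery

A *dual polynomial* is a function $Q(x)=N^{-1/2}\sum_np_ne^{-ixt_n}$ with $p\in\mathbb C^N$. It satisfies

$$\langle\mathcal L(X),p\rangle=\sum_f\langle x_f,Q[f]\rangle,\qquad\|p\|_2^2=\frac1K\sum_{l=0}^{N-1}\|Q[l]\|_2^2 .\tag{III.1}$$

For unit vectors $g,h$, define

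$$d_h(f)^2=\sum_{k\in\mathbb Z\setminus[0,K)}|q_h(f+k)|^2,\qquad\rho_h(f,g)=\|e^{ift}u_g-u_h\| .$$

Parseval's identity gives

$$\rho_h(f,g)^2=\|g-q_h[f]\|_2^2+d_h(f)^2=2-2\operatorname{Re}\langle g,q_h[f]\rangle .\tag{III.2}$$

A dual polynomial is a *certificate with signs* $s_j\in\{\pm1\}$ if the following two conditions hold.

- **(C1)** For all $j$, all $|f|\le4K$ and all unit $g$,
$$\big|\langle g,Q[f_j+f]-s_jq_{h_j}[f]\rangle\big|\le\tfrac14\rho_{h_j}(f,g)^2 .$$
- **(C2)** $\|Q[f]\|_2\le1/3$ whenever $f$ is at wrap-around distance more than $4K$ from every $f_j$.

Taking $f=0$ and $g=h_j$ in (C1) shows that $\langle h_j,Q[f_j]\rangle=s_j$.

**Proposition 1.** *If a certificate with all signs $+1$ exists and $\eta=0$, then the recovery conclusions of Theorem II.1 hold.*

*Proof.* Write the nonzero columns of a solution as $\hat x_f=\hat c_fg_f$, with $\hat c_f>0$ and $\|g_f\|_2=1$. For $f\in\Omega_j$, $j\ge1$, put $\rho_f=\rho_{h_j}(f-f_j,g_f)$. Define

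$$\mu_j=\sum_{f\in\Omega_j}\hat c_f\quad(0\le j\le J),\qquad\mathcal E=\sum_{f\notin\Omega_0}\hat c_f\rho_f^2 .$$

By (III.1) and (III.2), a certificate with any signs satisfies

$$\Big|\operatorname{Re}\langle\mathcal L(\hat X-X_0),p\rangle-\sum_{j\ge1}s_j\Big(\mu_j-c_j-\tfrac12\sum_{f\in\Omega_j}\hat c_f\rho_f^2\Big)\Big|\le\frac{\mathcal E}4+\frac{\mu_0}3 .\tag{III.3}$$

Optimality gives $\sum_{j\ge1}(\mu_j-c_j)\le-\mu_0$. With all signs $+1$, it follows that

$$\frac{\mathcal E}4+\frac{2\mu_0}3\le|\langle\mathcal L(\hat X-X_0),p\rangle| .\tag{III.4}$$

For $\eta=0$ the right side vanishes. Thus $\mu_0=0$, and $e^{ift}u_{g_f}=e^{if_jt}u_{h_j}$ for each nonzero column in $\Omega_j$. Hence $\tilde w_j=(\mu_j/c_j)w_j$. The $KJ\le N$ vectors $a(f_j+k)$ are linearly independent, so $\mu_j=c_j$. If $h_j(0)h_j(K-1)\neq0$, comparing the extreme frequencies in $e^{ift}u_{g_f}=e^{if_jt}u_{h_j}$ gives $f=f_j$ and $g_f=h_j$. ∎

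### B. Bounding the Leakage and the Admissible Perturbations

In this subsection and the next, we fix a unit vector $h$ and drop it from the subscripts. Define

$$\sigma=\sqrt K\max_{|z|=10K}|R(z)|\in(0,1/9].$$

**Lemma III.1.** *There is an absolute constant $A\ge1$ such that, with $\tau=\sigma^A$:*

1. *$\sum_{x\in(s+\mathbb Z)\cap(10K,20K]}|R(x)|^2\ge\tau^2$ for every real $s$;*
2. *$e^{-CK}\le\lambda(h)\le2\sigma$;*
3. *$|u(t)|\le C\sqrt K\,\sigma$ for $\pi-1/K\le|t|\le\pi$.*

*Proof.* Denote the sum in item 1 by $S^2$. We first show that

$$S\ge e^{-CK}.\tag{III.5}$$

The polynomial $P(z)=R(z)\prod_{k<K}(z-k)$ has degree less than $K$. It is bounded by $(11K)^KS$ at the $K$ sample points in $(10K,11K]$. For $0\le k<K$, Lagrange interpolation gives

$$|P(k)|\le(11K)^KS\,\frac{(22K)^{K-1}}{(K-1)!},\qquad|h(k)|=\frac{|P(k)|}{k!\,(K-1-k)!}\le C^KS .$$

Some $|h(k)|$ is at least $K^{-1/2}$, which proves (III.5).

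Next let $G(\zeta)=\sqrt K\,R(2K/\zeta)$. This function is analytic and bounded by $1$ on the closed unit disc, and $\max_{|\zeta|\le1/5}|G|=\sigma$. For $1\le n\le10K$, the sample points contain $\lfloor10K/n\rfloor\ge5K/n$ disjoint arithmetic progressions of length $n$ and step $\lfloor10K/n\rfloor$. On one of them, $\sqrt K|R|\le\sqrt n\,S$. The corresponding nodes $\zeta_i=2K/x_i$ lie in $[1/10,1/5]$ and satisfy $|\zeta_i-\zeta_l|\ge|i-l|/(40n)$.

On $|\zeta|\le1/5$, the polynomial interpolating $G$ at these nodes is therefore bounded by $\sqrt n\,S\,(32n)^{n-1}/(n-1)!\le C^nS$. Hermite's remainder formula on the unit circle bounds the interpolation error there by $\frac54\,2^{-n}$. Hence

$$\sigma\le C^nS+2^{1-n}.$$

Take $n=\lceil\log_2(4/\sigma)\rceil\le C\log(1/\sigma)$. If $n\le10K$, then $S\ge\sigma C^{-n}/2$. Otherwise (III.5) gives $S\ge e^{-Cn}$. In both cases $S\ge\sigma^A$ for an absolute $A$.

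For item 2, multiply the square of (III.5) by $\sin^2(\pi s)/\pi^2$ and integrate over $s\in[0,1]$ to obtain the lower bound. The maximum principle for $zR(z)$ gives $|R(x)|\le10\sqrt K\sigma/|x|$ for $|x|\ge10K$, which yields the upper bound.

Item 3 follows from $u(\pm\pi+s)=\frac1{2\pi i}\oint_{|z|=10K}R(z)e^{izs}\,dz$. ∎

Let $W=\mathbb Z\cap[-10K,10K]$, and define the linear map

$$\Lambda E=\big((E(k))_{k\in W},\ \langle E'[0],h\rangle\big).$$

Since 21 windows cover $W$, we have $\|\Lambda E\|_2\le5|E|_{\rm loc}$.

**Proposition 2.** *If $\Lambda E=0$ and $|E|_{\rm loc}\le\tau^2/200$, then $|\langle g,E[f]\rangle|\le\rho(f,g)^2/4$ for all $|f|\le4K$ and all unit $g$.*

*Proof.* Put $\gamma=\tau^2/200$, and write $f=l+s$ with $l\in\mathbb Z$ and $|s|\le1/2$. Lemma III.1 gives $d(f)\ge\tau|\sin\pi s|/\pi$, so $|s|\le2d(f)/\tau$. Since $E[l]=0$,

$$\|E[f]\|_2\le\gamma|s|,\qquad\|E[f]-sE'[l]\|_2\le\gamma s^2/2 .$$

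The sequence $(q(f+k))_{k\in\mathbb Z}$ consists of the Fourier coefficients of $e^{-ift}u$, so it is $\pi$-Lipschitz in $f$ as an element of $\ell^2$. Thus $\|q[f]-q[l]\|_2\le\pi|s|$ and $d(l)\le d(f)+\pi|s|$. The condition $\langle E'[0],h\rangle=0$ gives

$$|\langle E'[l],q[l]\rangle|=\Big|\sum_{k\in[0,K)\setminus[l,l+K)}E'(k)\overline{h(k)}\Big|\le\gamma\,d(l).$$

Combining these estimates, we obtain

$$|\langle E[f],q[f]\rangle|\le\gamma\big(|s|\,d(f)+7s^2\big)\le0.15\,d(f)^2 .$$

Therefore $|\langle g,E[f]\rangle|\le0.15\,d(f)^2+0.01\,d(f)\|g-q[f]\|_2$, and (III.2) completes the proof. ∎

### C. Constructing the Dual Certificate for One Source

Set $\theta=1/(4A)$. For a small absolute constant $\varepsilon_0\le1$, let $\varepsilon=\varepsilon_0/K$ and $I_\varepsilon=[-\pi+\varepsilon,\pi-\varepsilon]$. The constants $C$ in this subsection do not depend on $\varepsilon_0$.

**Lemma III.2.** *Let $v$ be entire, with $|v(z)|\le H\sqrt K$ for $|\operatorname{Re}z|\le2\pi$ and $|\operatorname{Im}z|\le1/K$. If $\varepsilon_0$ is small enough, then*

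$$\|v\|_{I\setminus I_\varepsilon}\le2\,\|v\|_{I_\varepsilon}^{1-\theta}H^\theta .$$

*Proof.* Let $V(z)^2=\int_0^{1/K}|v(z-s)|^2\,ds/2\pi$. The function $\log V$ is subharmonic, because $V$ is the norm of an analytic Hilbert-space-valued function. We have $V\le H$ on the disc of radius $1/K$ centered at $\pi-\varepsilon$. On the radius pointing to the left, $V\le\|v\|_{I_\varepsilon}$.

Slit the disc along that radius. The harmonic measure of the slit at the point $\pi$ depends only on $\varepsilon_0$, and it tends to $1$ as $\varepsilon_0\to0$. Once it exceeds $1-\theta$, the two-constants theorem gives $V(\pi)\le\|v\|_{I_\varepsilon}^{1-\theta}H^\theta$. (This is trivial if $\|v\|_{I_\varepsilon}>H$.) Finally, $\|v\|_{[\pi-\varepsilon,\pi]}\le V(\pi)$, and the left end is symmetric. ∎

**Lemma III.3.** *For a sufficiently small absolute $\varepsilon_0$, the following hold for every unit $h$.*

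1. *$\Lambda$ has a linear right inverse $Z$ with values in $\mathcal B_{\pi-\varepsilon}$, and $\|Z\xi\|_*\le C\tau^{-2}\|\xi\|_2$.*
2. *There is $F\in\mathcal B_{\pi-\varepsilon}$ with $\Lambda(F-q)=0$, $\ |F-q|_{\rm loc}\le\tau^2/400$ and $\|F-q\|_*\le1/9$.*

*Proof.* The adjoint of the map $\varphi\mapsto\Lambda\hat\varphi$ on $L^2(I_\varepsilon)$ sends $(a,b)$ to the restriction of

$$v(t)=\sum_{k\in W}a_ke^{ikt}+ibt\,u(t).$$

Suppose that $\|a\|_2^2+|b|^2=1$. For integers $k>10K$, we have $|\hat v(k)|=|b\,q'(k)|=|b\,R(k)|$. Lemma III.1 then gives $\|v\|\ge|b|\tau$. Also $\|a\|_2\le\|v\|+\pi|b|$, so $\|v\|\ge\tau/6$.

Lemma III.2 applies to $v$ with an absolute $H\ge1+\pi\ge\|v\|$. Since $\theta\le1/2$, it gives $\|v\|\le3(H\|v\|_{I_\varepsilon})^{1/2}$. Hence $\|v\|_{I_\varepsilon}\ge c\tau^2$. This lower bound on the adjoint proves item 1.

For item 2, let $u_e=u\mathbf 1_{I\setminus I_\varepsilon}$. By Lemma III.1, $\|u_e\|\le C\sqrt{\varepsilon_0}\,\sigma$. Let $\mathcal V$ be the convex hull of the functions $(it)^\nu e^{ift}u_g(t)$ with $\nu\le2$, $|f|\le10K$ and $\|g\|_2\le1$. Then $|\hat\varphi|_{\rm loc}=\sup_{v\in\mathcal V}\operatorname{Re}\langle\varphi,v\rangle$, and Lemma III.2 applies to all of $\mathcal V$ with one absolute $H$.

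Let $\varphi$ range over the ball of radius $1/20$ in $L^2(I_\varepsilon)$, which is convex and weakly compact. The minimax theorem gives

$$\begin{aligned}\min_\varphi|\hat u_e-\hat\varphi|_{\rm loc}&=\sup_{v\in\mathcal V}\Big(\operatorname{Re}\langle u_e,v\rangle-\tfrac1{20}\|v\|_{I_\varepsilon}\Big)\\&\le\sup_{x\ge0}\Big(C\sqrt{\varepsilon_0}\,\sigma x^{1-\theta}-\tfrac x{20}\Big)\le(C\sqrt{\varepsilon_0}\,\sigma)^{1/\theta}=\beta\tau^4,\end{aligned}$$

where $\beta=(C\sqrt{\varepsilon_0})^{4A}$. Take a minimizer $\varphi$ and put $E=\hat\varphi-\hat u_e$. Then $q+E\in\mathcal B_{\pi-\varepsilon}$, because $u-u_e+\varphi$ is supported in $I_\varepsilon$. The function $F=q+E-Z\Lambda E$ satisfies

$$\Lambda(F-q)=0,\qquad|F-q|_{\rm loc}\le C\beta\tau^2,\qquad\|F-q\|_*\le\tfrac1{20}+C\sqrt{\varepsilon_0}+C\beta .$$

Choosing $\varepsilon_0$ small completes the proof. ∎

From now on $\varepsilon_0$ is fixed.

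### D. Constructing the Dual Certificate for Many Sources

Extend the frequencies to all $j\in\mathbb Z$ by $f_{j+J}=f_j+N$. Let $m\ge2$ be an integer, put $w=22K+12m$, and assume that

$$\Delta\ge20\sqrt m\,(w+1/\varepsilon).\tag{III.6}$$

Let $\chi_j$ be the average of the indicators of $[f_j-s,f_j+s]$ over $s\in[\Delta/4,\Delta/3]$. Put $\omega_j(x)=(1+|x-f_j|/\Delta)^{-2}$. The next lemma replaces $\chi_j$ by a function whose spectrum is almost one-sided.

**Lemma III.4.** *There are bounded functions $\Xi_j$ with spectrum in $[-\varepsilon,1]$ and $\Xi_{j+J}=\Xi_j(\cdot-N)$ such that*

- *$|\Xi_j-\chi_j|\le Cm^{-1/2}\omega_j$ on $\mathbb R$;*
- *$|\Xi_j-\chi_j|\le Ce^{-m}\omega_j$ within distance $11K$ of any $f_i$.*

*Proof.* For $z=x+iy$ with $y>-w$, define the positive harmonic function

$$U(z)=\sum_{i\in\mathbb Z}\frac{2mw(w+y)}{(x-f_i)^2+(w+y)^2}.$$

It is bounded on $y\ge0$. Let $\Theta$ be analytic with $|\Theta|=e^{-U}$. Then $|\Theta|\le e^{-m}$ at real points within $w$ of any $f_i$. If $a\in\mathbb R$ is at distance at least $\Delta/4$ from all the $f_i$, then (III.6) gives

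$$U(a+iy)\le70\,mw(w+y)/\Delta^2\le1+\varepsilon y/4\qquad(y\ge0).\tag{III.7}$$

Define

$$\kappa(z)=e^{i\varepsilon z/2}\Big(\frac{e^{i\varepsilon z/4}-1}{i\varepsilon z/4}\Big)^2,\qquad\Phi_j(z)=\frac{\Theta(z)}{2\pi i}\int_{\mathbb R}\frac{\chi_j(\zeta)\,\kappa(\zeta-z)}{\Theta(\zeta)(\zeta-z)}\,d\zeta\quad(\operatorname{Im}z>0).$$

The function $\kappa$ is an average of $e^{i\xi z}$ over $\xi\in[\varepsilon/2,\varepsilon]$. So for real $\zeta$, the kernel $\kappa(\zeta-z)/(\zeta-z)$ differs from the Cauchy kernel by an entire function of modulus at most $\varepsilon e^{\varepsilon\operatorname{Im}z}$. Since $\chi_j/\Theta$ is Lipschitz with compact support, $e^{i\varepsilon z}\Phi_j(z)$ is bounded, analytic and continuous up to $\mathbb R$. The boundary function $\Phi_j$ therefore has spectrum in $[-\varepsilon,\infty)$. Translation by $N$ changes $\Theta$ only by a unimodular constant, so $\Phi_{j+J}=\Phi_j(\cdot-N)$.

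To estimate $\Phi_j$, replace $\chi_j$ by one of the indicators $\mathbf 1_{[a,b]}$ that it averages. Take $z=x+iy_0$ with $0<y_0\le1$ and $x\ne a,b$. Deform $[a,b]$ into the two vertical rays above its endpoints. The residue at $\zeta=z$ contributes $\mathbf 1_{[a,b]}(x)$ to $\Phi_j$. On the ray $\zeta=a+iy$,

$$|\kappa(\zeta-z)|\le Ce^{-\varepsilon y/2}\min\{1,|\varepsilon(x-a)|^{-2}\},\qquad|\zeta-z|\ge|x-a|^{1/2}|y-y_0|^{1/2}.$$

By (III.7), the integral along this ray is at most $C\Psi(\varepsilon(x-a))$, where $\Psi(v)=|v|^{-1/2}\min\{1,v^{-2}\}$. The same holds at $b$.

Now average over the endpoints. Since $\Psi$ is integrable, the average is at most $C/(\varepsilon\Delta)$. It is also at most $C(\varepsilon|x-f_j|)^{-2}$ when $|x-f_j|\ge\Delta/2$. Letting $y_0\to0$ and using $\varepsilon\Delta\ge\sqrt m$, we obtain

$$|\Phi_j(x)-\chi_j(x)|\le Cm^{-1/2}|\Theta(x)|\,\omega_j(x).\tag{III.8}$$

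Finally, let $\Xi_j=\Phi_j*\psi$, where $\psi$ is the probability density proportional to $\big(\frac{\sin(v/2m)}{v/2m}\big)^{2m}$. The spectrum of $\psi$ lies in $[-1,1]$, so that of $\Xi_j$ lies in $[-\varepsilon,1]$. The normalizing factor is at most $1$, because the displayed power is at least $1/2$ on $[-1,1]$. Since $w/2\ge6m$ and $\Delta\ge6m$,

$$\int_{|v|\ge w/2}(1+|v|/\Delta)^2\psi(v)\,dv\le2\int_{6m}^\infty(2m/v)^{2m-2}\,dv\le Ce^{-m}.$$

We have $|\Phi_j|+\chi_j\le C\omega_j$ and $\omega_j(x-v)\le(1+|v|/\Delta)^2\omega_j(x)$. Thus the range $|v|\ge w/2$ contributes at most $Ce^{-m}\omega_j(x)$ to

$$\Xi_j(x)-\chi_j(x)=\int\big(\Phi_j(x-v)-\chi_j(x)\big)\psi(v)\,dv .$$

For $|v|\le w/2$, use (III.8) and $|\chi_j(x-v)-\chi_j(x)|\le C(w/\Delta)\omega_j(x)$. This gives the first estimate. If $|x-f_i|\le11K$, then in the same range $|\Theta(x-v)|\le e^{-m}$ and $\chi_j(x-v)=\chi_j(x)$. This gives the second. ∎

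For a sequence $\mathbf G=(G_j)_{j\in\mathbb Z}$ in $\mathcal B_{\pi-\varepsilon}$, write $\|\mathbf G\|=\sup_j\|G_j\|_*$.

**Lemma III.5.** *There is a linear map $T$ from bounded sequences in $\mathcal B_{\pi-\varepsilon}$ to $\mathcal B_\pi$ such that, for every $i$,*

$$\Big\|T\mathbf G-\sum_j\chi_j\,G_j(\cdot-f_j)\Big\|_*\le Cm^{-1/2}\|\mathbf G\|,\qquad\big|T\mathbf G(f_i+\cdot)-G_i\big|_{\rm loc}\le Ce^{-m/3}\|\mathbf G\| .$$

*Shifting the sequence by $J$ places translates $T\mathbf G$ by $N$.*

*Proof.* Fix a smooth compactly supported Fourier multiplier that equals $1$ on $[-4,-1]$ and $0$ on $[1,\infty)$. It splits $G_j$ as $G_j^-+G_j^+$, with spectra in $[-\pi+\varepsilon,1]$ and $[-1,\pi-\varepsilon]$ respectively, and $\|G_j^\pm\|_*\le C\|G_j\|_*$. Define

$$T\mathbf G=\sum_j\Big(\Xi_j\,G_j^-(\cdot-f_j)+\overline{\Xi_j}\,G_j^+(\cdot-f_j)\Big).$$

The two products have spectra in $[-\pi,2]$ and $[-2,\pi]$. The series converges boundedly and locally uniformly, so $T\mathbf G\in\mathcal B_\pi$.

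Since $\sum_j\sup_{[f,f+K]}\omega_j\le C$, the first estimate follows from Lemma III.4. A window meets the support of at most one $\chi_j$, so $E=T\mathbf G(f_i+\cdot)-G_i$ satisfies $\|E\|_*\le C\|\mathbf G\|$. Hence $\|E'''\|_*\le C\|\mathbf G\|$. Lemma III.4 also gives $\|E[f]\|_2\le Ce^{-m}\|\mathbf G\|$ for $|f|\le10K$. The second estimate follows by applying Landau's inequality to $f\mapsto\langle E[f],g\rangle$ with $a=e^{-m/3}$. ∎

**Theorem III.1.** *Under the leakage and separation hypotheses of Theorem II.1, a certificate exists for every choice of signs.*

*Proof.* Extend the data by $h_{j+J}=h_j$ and $s_{j+J}=(-1)^{N-1}s_j$. Let $\tau_j,\Lambda_j,Z_j,F_j$ be the objects constructed for $h_j$, chosen periodically in $j$. Put $r'=\min\{r,K\}$. By item 2 of Lemma III.1,

$$\tau_*:=\min_j\tau_j\ge e^{-Cr'}.$$

Take $m=\lceil C_1r'\rceil$ with $C_1$ a large absolute constant. Then $m^{-1/2}$ and $e^{-m/3}\tau_*^{-4}$ are as small as we need below. Since $r'\le K$, condition (II.1) implies (III.6) once $C_0$ is large enough.

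For a bounded sequence of vectors $\boldsymbol\xi=(\xi_j)$, put $\mathbf Z\boldsymbol\xi=(Z_j\xi_j)_j$ and

$$\mathcal M\boldsymbol\xi=\Big(\Lambda_j\big(T\mathbf Z\boldsymbol\xi(f_j+\cdot)\big)\Big)_j .$$

In the norm $\sup_j\|\xi_j\|_2$, Lemmas III.3 and III.5 give $\|\mathcal M-\mathrm{Id}\|\le Ce^{-m/3}\tau_*^{-2}\le1/2$.

Let $\mathbf F=(s_jF_j)_j$ and $\xi_j=\Lambda_j(T\mathbf F(f_j+\cdot)-s_jF_j)$, so that $\|\xi_j\|_2\le Ce^{-m/3}$. Define

$$Q=T\big(\mathbf F-\mathbf Z\mathcal M^{-1}\boldsymbol\xi\big).$$

By construction, $\Lambda_j(Q(f_j+\cdot)-s_jF_j)=0$. Moreover,

$$|Q(f_j+\cdot)-s_jF_j|_{\rm loc}\le Ce^{-m/3}\tau_*^{-2}\le\tau_*^2/400 .$$

Together with Lemma III.3, this shows that $Q(f_j+\cdot)-s_jq_{h_j}$ satisfies the hypotheses of Proposition 2. Hence (C1) holds.

We also have

$$\Big\|Q-\sum_js_j\chi_jF_j(\cdot-f_j)\Big\|_*\le Cm^{-1/2}+Ce^{-m/3}\tau_*^{-2}\le\frac19 .$$

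For $|f|\ge4K$, each entry of $q_h[f]$ has modulus at most $\sqrt K/(3\pi K)$. So $\|q_h[f]\|_2\le1/9$ and $\|F_j[f]\|_2\le2/9$. A window meets the support of at most one $\chi_j$, and (C2) follows.

Every operation above commutes with the shift by $J$ places, so $Q(x+N)=(-1)^{N-1}Q(x)$. The frequencies in $[-\pi,\pi]$ that are compatible with this relation are exactly the $-t_n$. Since $Q\in\mathcal B_\pi$, it is a dual polynomial. ∎

### E. Proof of Theorem II.1 for Arbitrary and Random Modulations

Theorem III.1 and Proposition 1 prove the main assertion. Every unit vector has positive leakage, so taking $r$ large gives the statement for arbitrary modulations.

The function $\lambda(h)^2$ is given by a real positive semidefinite matrix, whose largest eigenvalue is at least $c$ by (I.2). Hence $\lambda(h)\ge c|\langle h,v\rangle|$ for a fixed real unit vector $v$. For $h$ uniform on either sphere, $\Pr(|\langle h,v\rangle|\le t)\le Ct\sqrt K$. By a union bound, $\min_j\lambda(h_j)\ge c\delta/(J\sqrt K)$ with probability at least $1-\delta$. We may then take $r=C\log(2KJ/\delta)$. ∎

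## IV. Proof of Theorem II.2

We keep the notation of Proposition 1. Inequalities (III.3) and (III.4) remain valid for $\eta>0$, because $X_0$ is feasible. Since $\rho\le2$, every certificate has $\|Q\|_*\le2$. By (III.1),

$$|\langle\mathcal L(\hat X-X_0),p\rangle|\le2\eta\cdot2\sqrt{N/K}=4\tilde\eta .$$

Thus (III.4) gives $\mathcal E\le16\tilde\eta$ and $\mu_0\le6\tilde\eta$.

Next choose signs with $s_j(\mu_j-c_j)=|\mu_j-c_j|$. Theorem III.1 and (III.3) give

$$\sum_{j\ge1}|\mu_j-c_j|\le4\tilde\eta+\tfrac34\mathcal E+\tfrac13\mu_0\le18\tilde\eta .$$

By the triangle and Cauchy–Schwarz inequalities,

$$\sum_j\|\tilde w_j-w_j\|\le\sum_{f\notin\Omega_0}\hat c_f\rho_f+\sum_{j\ge1}|\mu_j-c_j|\le\sqrt{\mathcal E\,\|X_0\|_{2,1}}+18\tilde\eta .$$

Adding the bound on $\mu_0$ proves the theorem. ∎

## V. Proof of Theorem II.3

Throughout this section, $r_0$ is a sufficiently large absolute constant and $r_0\le r\le K$.

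### A. Choosing the Modulations

Let $L=\lfloor K/8\rfloor$ and $h_1=h^{\rm alt}_L$. By (I.2), $\lambda(h_1)\ge c$. Put $n=K-1$, and let $b(k)=\binom nk/\nu$, where $\nu=\binom{2n}n^{1/2}\ge2^n/\sqrt K$. Then $b$ is a unit vector, and partial fractions give

$$q_b(x)=\frac{\sin\pi x}{\pi\nu}\cdot\frac{(-1)^n\,n!}{x(x-1)\cdots(x-n)}=\frac{n!}{\nu\,\Gamma(x+1)\Gamma(n-x+1)} .$$

This function is symmetric about $n/2$, and it is positive and log-concave on $[0,n]$. For integers $l\ge0$, it satisfies $|q_b(-l-\frac12)|\le[\pi\nu(l+\frac12)(l+\frac32)]^{-1}$. Consequently,

$$\max_{[0,K/4]}|q_b|\le\frac1\nu\binom n{\lceil K/4\rceil}\le e^{-cK},\qquad\sum_{k\notin[0,K)}|q_b(k+\tfrac12)|\le\frac2\nu .\tag{V.1}$$

By the parallelogram law, one of the vectors $b\pm e^{-r/2}h_1$ has leakage at least $e^{-r/2}\lambda(h_1)$. Let $h_2$ be its normalization. Then $\|h_2-b\|_2\le2e^{-r/2}$, and both $h_1$ and $h_2$ have leakage greater than $e^{-r}$.

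Suppose that $X_0$ solves (I.1). The optimality condition for a finite convex function on an affine space gives a dual polynomial with

$$Q[0]=h_1,\qquad Q[D]=h_2,\qquad\|Q[f]\|_2\le1\quad\text{for all }f\in\tfrac12\mathbb Z .\tag{V.2}$$

We will show that no such polynomial exists. By (III.1), the pairs $(h_1,h_2)$ for which (V.2) is solvable form a compact set, so the assertion about perturbations will follow as well.

Define

$$G(x)=\langle Q[x],h_1\rangle=L^{-1/2}\sum_{l<L}(-1)^lQ(x+l).$$

Then $G\in\mathcal B_\pi$, $G(0)=1$, and $|G|\le1$ on $\frac12\mathbb Z$.

### B. Bounding the Certificate Near the Tapered Source

For $s\in\{0,\frac12\}$, the expansion $u_b(t)=\sum_kq_b(k+s)e^{i(k+s)t}$ converges absolutely on $I$. Evaluating it at the points $-t_n$ shows that $\sum_kq_b(k+s)Q(D+k+s)$ has the same value for both $s$. For $s=0$ this value is $\langle h_2,b\rangle\ge1-2e^{-r}$. By (V.1) and (V.2),

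$$\operatorname{Re}\langle Q[D+s],q_b[s]\rangle\ge1-2e^{-r}-2/\nu .$$

Both vectors have norm at most one, so $\|Q[D+s]-q_b[s]\|_2^2\le4e^{-r}+4/\nu$. The first bound in (V.1) now gives

$$|G(x)|\le e^{-cr}\qquad\text{for }x\in\tfrac12\mathbb Z\cap[D,D+K/8].$$

To pass from the grid to the line, apply the sampling theorem to $z\mapsto G(z)\operatorname{sinc}^m((x-z)/m)$, with an integer $m\ge2$. This function is square integrable and has spectrum in $[-2\pi,2\pi]$, so

$$G(x)=\sum_{v\in\frac12\mathbb Z}G(v)\operatorname{sinc}\big(2(x-v)\big)\operatorname{sinc}^m\Big(\frac{x-v}m\Big).$$

The absolute values of the weights sum to at most $Cm$. Taking $m=2$ gives $|G|\le C$ on $\mathbb R$. For $m=\lceil r/100\rceil\le K/50$, the weights with $|x-v|\ge K/32$ have absolute sum at most $C4^{-m}$. After decreasing $c$, we obtain

$$|G|\le e^{-cr}\quad\text{on }[D+K/32,\ D+3K/32].$$

For $0<y\le K\le D$, this interval has harmonic measure at least $cKy/D^2$ at the points $\pm iy$, in the respective half-planes. The two-constants theorem for $e^{\pm i\pi z}G(z)$ yields

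$$|G(\pm iy)|\le C\exp\big(\pi y-c\,rKy/D^2\big).\tag{V.3}$$

### C. Bounding the Certificate Near the Untapered Source

For every integer $k$,

$$|(-1)^kG(k)-1|\le2\sqrt{|k|/L}.\tag{V.4}$$

Indeed, for $|k|\le L$ the sums defining $(-1)^kG(k)$ and $G(0)$ differ by two blocks of $|k|$ consecutive values of $Q$. Each block has Euclidean norm at most one. For $|k|>L$ the bound is immediate.

The Fourier series of $\cosh(ty)$ on $I$, evaluated at each frequency of $G$, gives

$$\frac{G(iy)+G(-iy)}{2\sinh\pi y}=\sum_{k\in\mathbb Z}\frac{y}{\pi(k^2+y^2)}(-1)^kG(k).$$

The weights sum to $\coth\pi y\ge1$. For $y\ge1$, (V.4) shows that the real part of the right side is at least $1-C\sqrt{y/L}$. Choose $y=c_*K$, with an absolute $c_*\le1$ small enough that this is at least $1/2$. We have $y\ge1$ because $K\ge r_0$. Comparison with (V.3) gives

$$\tfrac12\le C\exp\big(-c\,rK^2/D^2\big).$$

This is false when $D\le c_0K\sqrt r$ and $c_0$ is small enough. Hence (V.2) has no solution. ∎

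## VI. Conclusion

For consecutive samples and low-pass modulations, $\ell_{2,1}$ norm minimization resolves arbitrary sources at a separation of order $K^{3/2}$ bins, and no smaller order suffices. Spectral leakage governs the transition from linear separation to this worst case through the sharp law $K\sqrt r$. We have not determined the optimal constants or the optimal dependence on the noise level. The corresponding laws for prolate and polynomial modulation subspaces are also left open.
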